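# Bisection MIDAS: step-function dynamic programming without continuity

Claude

*Autonomous unpublished manuscript*

**Abstract** The MIDAS algorithm approximates monotonic Bellman functions by step functions. It is known to converge almost surely to $2T\varepsilon$-optimal first-stage decisions when these functions rise by at most $\varepsilon$ over one step. We analyze a variant that selects trial points by bisection and allows jumps of any size. We assume $T$ stages, finitely many outcomes, states in $[0,1]^N$, continuous transitions and bounded upper semicontinuous rewards. If the Bellman functions are nondecreasing, then as the grid is refined the upper bounds converge to the optimal value, and all cluster points of the first-stage decisions are optimal. If the stage data are monotonic, the method returns a feasible policy worth at least the optimal value with all transitions lowered by $\delta$, less $\varepsilon$. For stagewise independent noise and fixed $N\ge2$ it examines $O(T\delta^{1-N}\min\{\delta^{-1},TB/\varepsilon\})$ states, where $B$ bounds the oscillation of the Bellman functions. For monotonic data and almost every constant shift of the transitions, it certifies an $\varepsilon$-optimal policy after examining $O(\varepsilon^{-N})$ states. We also give an explicit bound for a random shift. For fixed $N\ge2$ and stagewise independent noise, the fixed-$\delta$ and random-shift bounds have optimal order among randomized methods that examine one state at a time.

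**Keywords** stochastic programming · monotonic dynamic programming · mixed-integer programming · query complexity · smoothed analysis

## 1 Introduction

A multistage stochastic program is seldom small enough to be solved on its scenario tree. The usual remedy is to approximate its Bellman functions near the states that a good policy visits. Stochastic Dual Dynamic Programming (SDDP) [13] does this with cutting planes, and so needs concavity when maximizing. In their Mixed Integer Dynamic Approximation Scheme (MIDAS), Philpott, Wahid and Bonnans [14] replaced concavity by monotonicity, and cutting planes by step functions.

Their main result [14, Theorem 5] assumes that the Bellman functions satisfy

$$V_n(x)\le V_n(y)+\varepsilon\quad\text{whenever } x\le y+\delta\mathbf 1, \tag{1}$$

and that every node is sampled infinitely often. Almost surely the approximations then stop changing, and the first-stage decisions are $2T\varepsilon$-optimal. The theorem gives no bound on the effort. Its statement about later stages concerns pseudo trajectories, which need not obey the dynamics. Most importantly, $\varepsilon$ is at least the largest jump of any Bellman function, however small $\delta$ is. Integer decisions readily produce such jumps, even at states of no relevance to the optimal policy.

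We remove condition (1). Let $v(\theta)$ be the optimal value when $\theta\mathbf 1$ is added to every state transition. In a storage model, $\theta$ is an extra inflow in each period. Our error bounds involve only this function of one variable. For monotonic data it is nondecreasing, and hence well behaved at most points.

We work with states in $[0,1]^N$, finitely many outcomes, and the compactness and semicontinuity assumptions of section 3.1. The number $B$ bounds the oscillation of the Bellman functions. Effort is measured in *visits*, each of which solves stage problems exactly at a single state. The counts below are for stagewise independent noise and fixed $N\ge2$. The theorems also cover scenario trees and $N=1$.

1. If the Bellman functions are nondecreasing, the upper bounds converge to the exact optimal value, and all cluster points of the first-stage decisions are optimal (Theorem 3).
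2. If the stage data are monotonic (condition (M) below), a feasible policy worth at least $v(-\delta)-\varepsilon$ is found in $O(T\delta^{1-N}\min\{\delta^{-1},TB/\varepsilon\})$ visits (Theorem 1). Under (1) and (M), the whole policy can be made $T\varepsilon$-optimal (Theorem 2).
3. Under (M), an $\varepsilon$-optimal policy is certified for all but countably many $\theta$. For almost every $\theta$ this takes $O(\varepsilon^{-N})$ visits. If $\theta$ has density at most $1/\sigma$, then with probability at least $1-\beta$ it takes $O(T(TB/\varepsilon)^N(\beta\sigma)^{1-N})$ visits (Theorem 4).
4. No randomized method that examines one state at a time can improve the order of the count in item 2, or of the last count in item 3 (Theorem 5).

These results concern a modification of MIDAS. We keep its step functions, but change the choice of trial points and the order in which stages are visited. Example 1 shows that the original choice can need $\delta^{-N}$ iterations even for a constant Bellman function.

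Complexity bounds for this family of methods are due to Lan [9], Zhang and Sun [17], and Forcier and Leclère [6]. They rest on Lipschitz cuts, as does the nonconvex method of Ahmed et al. [1]. Zhang and Sun allow discontinuities, provided a Lipschitz penalty is exact. Their bounds grow with the penalty, which can be exponential in $T$ (Example 2). The closest recent work is that of Leclère [10]. He proves bounds polynomial in $T$ for independently sampled forward passes, and his Appendix B.7 adapts the argument to MIDAS cuts of fixed width. Those bounds apply to the usual forward pass, which ours do not, but they provide no stopping test. Other families of cuts give convergence for mixed-integer models with continuous states [2, 15]. For monotonic dynamic programs, Jiang and Powell [8] prove asymptotic convergence on finite state spaces, and Halman et al. [7] give approximation schemes for a scalar state.

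Several of our tools are borrowed. State rounding is classical [3]. Bisection on the level of a monotonic function underlies [7], and counting along chains of a grid is familiar from monotonic search and integration [11, 12]. Moving between stages adaptively, to save a factor $T$, is the idea of [18], and marking states as solved appears in [4]. That a monotonic perturbation function is calm almost everywhere goes back to Clarke [5]. The random shift follows the smoothed analysis of Spielman and Teng [16].

Section 2 describes the approximation of a single function. Section 3 states the multistage algorithm and proves its convergence. Section 4 contains the lower bounds, section 5 gives two examples, and section 6 concludes.

## 2 Static problem

Let $X=[0,1]^N$, ordered componentwise, and let $\Pi$ be the projection onto $X$. We begin with the problem

$$\max_{u\in U}\ r(u)+R(f(u)),$$

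in which $R$ is to be replaced by a step function.

Fix an integer $J\ge1$, and put $m=2^J$, $\delta=1/(m-1)$ and $G=\{0,\delta,\dots,1\}^N$. Define the rounding map $\rho(y)=\Pi(\delta\lfloor y/\delta\rfloor)$ from $\mathbb R^N$ to $G$. It is nondecreasing, and

$$\Pi(y-\delta\mathbf 1)\le\rho(y)\le\Pi y\le\rho(y)+\delta\mathbf 1,\qquad \rho(\Pi y)=\rho(y). \tag{2}$$

Since $\rho(y')\le\rho(y)$ for $y'$ close to $y$, the function $W\circ\rho$ is upper semicontinuous whenever $W$ is nondecreasing on $G$.

Fix also $B>0$ and a tolerance $\eta\in[0,B]$. We maintain a set $\Omega$ of *cuts* $(c,q_c)$, where $c\in G$ is called a *stored* point. The first stored point will always be $\mathbf 0$. For $\Omega\ne\emptyset$ and $y\in G$, let

$$Q(y)=\min\big(\{q_{\mathbf 0}+B\}\cup\{q_c: c\ge y\}\big),\qquad P(y)=\max\{q_c: c\le y\}.$$

For $x\in X$ we have $c\ge\rho(x)$ exactly when $x_i<c_i+\delta$ for all $i$. Thus $Q\circ\rho$ is the step function of [14].

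We call $y$ *settled* if $Q(y)-P(y)\le\eta$. While $\Omega$ is empty, we put $Q=0$ and regard every point as unsettled.

For $j=0,\dots,J$, divide $\{0,\delta,\dots,1\}$ into $2^j$ runs of $2^{J-j}$ consecutive points. A *block of level $j$* is a product of $N$ such runs. Its *corners* are its least and greatest elements.

**Algorithm 1** Refinement at an unsettled point $y\in G$

1. Let $a_j\le b_j$ be the corners of the block of level $j$ containing $y$. Let $c$ be the first point of the list $a_0,b_0,a_1,b_1,\dots,a_J,b_J$ that is not stored.
2. Obtain an estimate $\hat q_c\in\mathbb R$.
3. Add $(c,q_c)$ to $\Omega$. Here $q_c=\hat q_c$ if $\Omega$ is empty, and otherwise $q_c$ is the point of $[P(c),Q(c)]$ nearest to $\hat q_c$.

In the static problem we take $\hat q_c=R(c)$. We maximize $r(u)+Q(\rho(f(u)))$, refine at the rounded state of the maximizer, and repeat until that state is settled. With several stages the estimates are inexact, so the next two lemmas allow them to be arbitrary.

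**Lemma 1** *Algorithm 1 is well defined, and after each refinement the following hold.*

*(i) The values $q_c$ are nondecreasing in $c$ and lie in $[q_{\mathbf 0},q_{\mathbf 0}+B]$. The functions $P\le Q$ are nondecreasing on $G$, and adding a cut never lowers $P$.*

*(ii) Let $A$ be nondecreasing on $G$, with $A(\mathbf 1)-A(\mathbf 0)\le B$. If $\hat q_c\ge A(c)$ for all stored $c$, then $Q\ge A$.*

*(iii) $P(y)\le\max\{\hat q_c: c\text{ stored},\ c\le y\}$ for all $y\in G$.*

**Proof** We use induction on the number of cuts. The first cut is at $a_0=\mathbf 0$.

(i) If the stored values have the stated properties, then $P\le Q$, with equality at stored points. An unsettled $y=b_J$ is therefore not stored, so step 1 finds a point. A new value in $[P(c),Q(c)]$ preserves the properties. The other claims follow from the definitions.

(ii) We have $q_{\mathbf 0}\ge A(\mathbf 0)$, so $q_{\mathbf 0}+B\ge A$ on $G$. Each later value satisfies $q_c\ge\min\{\hat q_c,Q(c)\}\ge A(c)$. As $A$ is nondecreasing, $Q\ge A$ is preserved.

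(iii) The first value is $\hat q_{\mathbf 0}$, and each later value satisfies $q_c\le\max\{\hat q_c,P(c)\}$. □

Put $\omega(m)=m^{N-1}$ if $N\ge2$, and $\omega(m)=\log_2m$ if $N=1$. With the convention $B/0=\infty$, define

$$K(m,\eta)=\min\Big\{m^N,\ 8N\,\frac B\eta\,\omega(m)\Big\}.$$

**Lemma 2** *Every sequence of refinements has length at most $K(m,\eta)$.*

**Proof** No point is stored twice, which gives the bound $m^N$. Now let $\eta>0$. Call a block *steep* if its corners $a\le b$ are stored and $q_b-q_a>\eta$.

Suppose the point chosen in step 1 first appears in the list at a level $j\ge1$. Then $a_{j-1}$ and $b_{j-1}$ are stored, and

$$q_{b_{j-1}}-q_{a_{j-1}}\ge Q(y)-P(y)>\eta .$$

So each stored point other than $\mathbf 0$ and $\mathbf 1$ is a corner of one of the $2^N$ children of a steep block of level less than $J$.

Index the blocks of level $j$ by $i\in\{1,\dots,2^j\}^N$, and group them into diagonals $i,i+\mathbf 1,i+2\cdot\mathbf 1,\dots$. Each diagonal starts at an index with some component equal to 1, so there are at most $N2^{j(N-1)}$ diagonals. Along a diagonal, the upper corner of each block lies below the lower corner of the next. By Lemma 1(i), the differences $q_b-q_a$ over its steep blocks sum to at most $B$. A diagonal thus contains at most $B/\eta$ steep blocks, and

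$$|\Omega|\le2+2^{N+1}N\frac B\eta\sum_{j=0}^{J-1}2^{j(N-1)}.$$

If $N=1$, the sum is $J$. If $N\ge2$, it is at most $2^{2-N}(m^{N-1}-1)$. Since $B/\eta\ge1$, the result follows in both cases. □

## 3 Multistage stochastic optimization problems

### 3.1 Setting

We describe the noise by a finite graph with nodes $\mathcal N$, all reachable from a root $0$. Node $n$ has a height $h(n)$. The root has height $T\ge1$, and the leaves are the nodes of height zero. Each non-leaf node $n$ has a set $\Xi_n$ of at most $S$ outcomes. Outcome $\xi\in\Xi_n$ has probability $p_\xi>0$ and leads to a node $\xi+$ of height $h(n)-1$. Scenario trees are of this form. So is stagewise independent noise, for which $|\mathcal N|=T+1$.

The initial state is $\bar x\in X$. After observing $\xi$ in state $x$, we choose $u\in U_\xi(x)$ and earn $r_\xi(x,u)$. In the problem MSP($\theta$), the next state is $\Pi^\theta f_\xi(x,u)$, where $\Pi^\theta y=\Pi(y+\theta\mathbf 1)$. The terminal reward is $R$. The original problem is MSP(0).

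We assume throughout that:

- each $U_\xi$ has nonempty values and a compact graph;
- each $f_\xi$ is continuous on that graph, with values in $\mathbb R^N$;
- the functions $r_\xi$ and $R$ are bounded and upper semicontinuous.

Recall that the supremum of a bounded upper semicontinuous function over the values of such a multimapping is attained, and is upper semicontinuous in the parameter. All maxima below therefore exist.

For a family $W=(W_k)$ of bounded functions on $\mathbb R^N$, write

$$\mathcal B_nW(x)=\sum_{\xi\in\Xi_n}p_\xi\sup_{u\in U_\xi(x)}\{r_\xi(x,u)+W_{\xi+}(f_\xi(x,u))\}.$$

This operator preserves inequalities and commutes with the addition of a constant. The Bellman functions of MSP($\theta$) are $V^\theta_n=R$ at the leaves, and $V_n^\theta=\mathcal B_n(V^\theta\circ\Pi^\theta)$ elsewhere. We put $v(\theta)=V^\theta_0(\bar x)$ and $V_n=V_n^0$.

The algorithm is given a number $B>0$ such that

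$$V_n^\theta(x)-V_n^\theta(y)\le B\quad\text{for all } n,\ \theta \text{ and } x,y\in X. \tag{3}$$

The sum over all stages of the ranges of the rewards, including $R$, is always an upper bound for the left-hand side.

First-stage decisions $u=(u_\xi)_{\xi\in\Xi_0}$ are called $\varepsilon$-optimal if $\Phi(u)\ge v(0)-\varepsilon$, where

$$\Phi(u)=\sum_{\xi\in\Xi_0}p_\xi\{r_\xi(\bar x,u_\xi)+V_{\xi+}(\Pi f_\xi(\bar x,u_\xi))\}.$$

For results about entire policies we use the following standard condition (compare [8]).

**(M)** *The function $R$ is nondecreasing. For every $\xi$, every $x\le x'$ and every $u\in U_\xi(x)$, some $u'\in U_\xi(x')$ satisfies $r_\xi(x',u')\ge r_\xi(x,u)$ and $f_\xi(x',u')\ge f_\xi(x,u)$.*

Under (M), $\mathcal B_nW$ is nondecreasing whenever the $W_k$ are. By induction on the height, $V_n^\theta(x)$ is then nondecreasing in both $x$ and $\theta$.

### 3.2 Bisection MIDAS algorithm

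Each node $n\ne0$ has its own set $\Omega_n$, with functions $Q_n$ and $P_n$. We write $\rho^\theta(y)=\rho(y+\theta\mathbf 1)$.

**Algorithm 2** Bisection MIDAS, with parameters $(\theta,J,\eta)$

Set $\Omega_n=\emptyset$ for all $n\neq0$, and compute $z=\text{Visit}(0,\bar x)$. The procedure $\text{Visit}(n,x)$ is as follows.

1. If $n$ is a leaf, return $R(x)$. Otherwise declare all outcomes in $\Xi_n$ open.
2. While some outcome is open:
   - (a) Sample an open outcome $\xi$, by any rule.
   - (b) Forward step: compute
   $$w_\xi=\max_{u\in U_\xi(x)}\{r_\xi(x,u)+Q_{\xi+}(\rho^\theta(f_\xi(x,u)))\}$$
   and a maximizer $u_\xi$. Set $y=\rho^\theta(f_\xi(x,u_\xi))$.
   - (c) If $y$ is settled at node $\xi+$, close $\xi$. Otherwise refine $\Omega_{\xi+}$ at $y$ by Algorithm 1, with $\hat q_c=\text{Visit}(\xi+,c)$.
3. Backward step: return $\sum_{\xi\in\Xi_n}p_\xi w_\xi$.

The variables $w_\xi$ and $u_\xi$ are local to a visit. A visit to $n$ changes only sets at smaller heights, so Lemmas 1 and 2 apply at every node.

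Each pass through step 2 either closes an outcome or makes a visit that produces a cut. By Lemma 2 and induction on the height, every visit ends. Each visit except the first produces exactly one cut. Hence, for any data and any sampling rule,

$$\text{Algorithm 2 makes at most } |\mathcal N|\,K(m,\eta)\text{ visits.} \tag{4}$$

The number of stage problems solved is at most $S+1$ times the number of visits.

A completed visit to $n$ leaves $\Omega_{\xi+}$ nonempty for every $\xi\in\Xi_n$. Working down from the root, every $\Omega_n$ is therefore nonempty at termination. From now on $P_n$ denotes the final function, and $u^\circ$ denotes the decisions with which the outcomes of the root were closed.

The *output policy* responds to outcome $\xi$ in state $x$ with a maximizer of

$$r_\xi(x,u)+P_{\xi+}(\rho^\theta(f_\xi(x,u))),\qquad u\in U_\xi(x).$$

Its state follows the true dynamics of MSP($\theta$), without rounding. We denote its expected reward by $F$.

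### 3.3 Convergence on a fixed grid

**Lemma 3** *Let $A_n$, $n\ne0$, be nondecreasing functions on $G$ with $A_n(\mathbf 1)-A_n(\mathbf 0)\le B$. Suppose that, on $G$, we have $A_n\le R$ at leaves and $A_n\le\mathcal B_n(A\circ\rho^\theta)$ at the other non-root nodes. Then*

$$z\ge\mathcal B_0(A\circ\rho^\theta)(\bar x).$$

**Proof** We show by induction on the height that $Q_n\ge A_n$ whenever $\Omega_n\ne\emptyset$. At a leaf this is Lemma 1(ii).

Consider a visit to a non-leaf node $n$ at $x$. When $\xi$ is closed, $\Omega_{\xi+}$ is nonempty, so $w_\xi$ was computed with a function $Q_{\xi+}\ge A_{\xi+}$. The visit therefore returns at least $\mathcal B_n(A\circ\rho^\theta)(x)$. For $n\ne0$ this is at least $A_n(x)$, and Lemma 1(ii) applies again. For $n=0$ it is the assertion. □

**Lemma 4** *(i) Let $C_n$, $n\ne0$, be bounded nondecreasing functions on $X$. Suppose that $C_n\ge R$ at leaves and $C_n\ge\mathcal B_n(C\circ\Pi^\theta)$ at the other non-root nodes. Then*

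$$z\le\sum_{\xi\in\Xi_0}p_\xi\{r_\xi(\bar x,u^\circ_\xi)+C_{\xi+}(\Pi^\theta f_\xi(\bar x,u^\circ_\xi))\}+T\eta .$$

*(ii) Under (M), $z\le F+T\eta$.*

**Proof** An outcome is closed only at a settled point, and adding cuts never lowers $P_{\xi+}$. So the value returned by a visit to a non-leaf node $n$ at $x$ is at most

$$\sum_{\xi\in\Xi_n}p_\xi\{r_\xi(x,u_\xi)+P_{\xi+}(\rho^\theta(f_\xi(x,u_\xi)))\}+\eta\ \le\ \mathcal B_n(P\circ\rho^\theta)(x)+\eta. \tag{5}$$

By Lemma 1(iii), for every $n\ne0$ and $y\in G$ there is then a grid point $c\le y$ with

$$P_n(y)\le\begin{cases}R(c)&\text{if } n \text{ is a leaf},\\ \mathcal B_n(P\circ\rho^\theta)(c)+\eta&\text{otherwise.}\end{cases} \tag{6}$$

(i) We claim that $P_n\le C_n+h(n)\eta$ on $G$. At a leaf, (6) gives $P_n(y)\le C_n(c)\le C_n(y)$. At any other non-root node, (6), the induction hypothesis and $\rho^\theta\le\Pi^\theta$ give

$$P_n(y)\le\mathcal B_n(C\circ\Pi^\theta)(c)+h(n)\eta\le C_n(c)+h(n)\eta\le C_n(y)+h(n)\eta.$$

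Inserting the claim in the left-hand side of (5) at the root, and using $\rho^\theta\le\Pi^\theta$ once more, proves (i).

(ii) Let $F_n(x)$ be the expected reward of the output policy from node $n$ and state $x\in X$. We claim that $F_n(x)\ge P_n(\rho(x))-h(n)\eta$ for $n\ne0$. Take $c\le\rho(x)\le x$ from (6). At a leaf, $F_n(x)=R(x)\ge R(c)\ge P_n(\rho(x))$.

Now suppose the claim holds below a non-leaf node $n$. Since $\rho\circ\Pi^\theta=\rho^\theta$, the definition of the policy gives

$$F_n(x)\ge\mathcal B_n(P\circ\rho^\theta)(x)-(h(n)-1)\eta. \tag{7}$$

By (M), the right-hand side does not increase when $x$ is replaced by $c$. For $n\neq 0$ the claim now follows from (6). At the root, (7) and (5) give $F\ge z-T\eta$. □

**Theorem 1** *Suppose (M) holds. For every sampling rule, Algorithm 2 stops after at most $|\mathcal N|K(m,\eta)$ visits, and*

$$v(\theta-\delta)\ \le\ z\ \le\ F+T\eta\ \le\ v(\theta)+T\eta .$$

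**Proof** The count is (4). Let $A_n$ be the restriction of $V_n^{\theta-\delta}$ to $G$. It is nondecreasing by (M), and its oscillation is at most $B$ by (3). By (2), $A\circ\rho^\theta\ge V^{\theta-\delta}\circ\Pi^{\theta-\delta}$. So Lemma 3 applies and gives $z\ge v(\theta-\delta)$. The second inequality is Lemma 4(ii). The third holds because the policy is feasible for MSP($\theta$). □

We next return to the hypothesis of [14].

**Theorem 2** *Suppose (1) holds for all $n\neq0$ and $x,y\in X$. Run Algorithm 2 with $\theta=0$ and any sampling rule. It stops after at most $|\mathcal N|K(m,\eta)$ visits, and:*

*(i) $u^\circ$ is $(2T\varepsilon+T\eta)$-optimal;*

*(ii) if the $V_n$, $n\neq0$, are nondecreasing, then $u^\circ$ is $(T\varepsilon+T\eta)$-optimal;*

*(iii) under (M), the output policy is $(T\varepsilon+T\eta)$-optimal.*

**Proof** Define

$$A_n(c)=\sup\{V_n(x):x\in X,\ x\le c+\delta\mathbf 1\}-(h(n)+1)\varepsilon.$$

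This function is nondecreasing, with oscillation at most $B$. By (1), $A_n\le V_n-h(n)\varepsilon$ on $G$. By (2), $A_k\circ\rho\ge V_k\circ\Pi-(h(k)+1)\varepsilon$. Hence $\mathcal B_n(A\circ\rho)\ge V_n-h(n)\varepsilon$ at every non-leaf node, and Lemma 3 yields $z\ge v(0)-T\varepsilon$.

Part (iii) now follows from Lemma 4(ii), and part (ii) from Lemma 4(i) with $C=V$.

For (i), let $C_n(x)=\sup\{V_n(x'):x'\in X,\ x'\le x\}+h(n)\varepsilon$. By (1),

$$V_n+h(n)\varepsilon\le C_n\le V_n+(h(n)+1)\varepsilon.$$

Thus $C_n\ge R$ at leaves, and $\mathcal B_n(C\circ\Pi)\le V_n+h(n)\varepsilon\le C_n$ at the other non-root nodes. Lemma 4(i) gives $z\le\Phi(u^\circ)+T\varepsilon+T\eta$. □

**Remark 1** (i) Taking $\eta=0$ in Theorem 2(i) gives the first-stage guarantee of [14, Theorem 5], for every realization of the sampling and with an explicit count.

(ii) Both $v(-\delta)$ and condition (1) can only improve when $\delta$ is reduced. An arbitrary step may therefore be replaced by the next smaller number of the form $1/(2^J-1)$.

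(iii) Theorem 2 uses (3) only at $\theta=0$. Let $N\ge2$, and suppose the $V_n$ are nondecreasing and Hölder continuous with exponent $\alpha\in(0,1]$. Taking $\eta=\varepsilon$ gives $2T\varepsilon$-optimal first-stage decisions in $O(|\mathcal N|\varepsilon^{-1-(N-1)/\alpha})$ visits. Covering $X$ at the same resolution takes of the order of $\varepsilon^{-N/\alpha}$ points per node.

### 3.4 Refining the grid

The next result needs neither (1) nor (M).

**Theorem 3** *Suppose the $V_n$, $n\neq0$, are nondecreasing. Let $\delta_J=1/(2^J-1)$, and let $\eta_J\in[0,B]$ tend to zero. Let $z_J$ and $u^J$ be the value and first-stage decisions produced by Algorithm 2 with parameters $(\delta_J,J,\eta_J)$ and any sampling rule. Then $z_J\ge v(0)$ and $z_J\to v(0)$. Every cluster point of $(u^J)$ is an optimal first-stage decision for MSP(0).*

**Proof** For $\theta=\delta$, (2) gives $\rho^\theta\ge\Pi$. Lemma 3, applied to the restriction of $V$ to $G$, shows that $z_J\ge v(0)$.

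For $\theta\in[0,1]$, let $C_n^\theta=R$ at leaves. At the other non-root nodes let

$$C_n^\theta(x)=\max_{x'\in X,\ x'\le x}\mathcal B_n(C^\theta\circ\Pi^\theta)(x').$$

By induction on the height, $C_n^\theta(x)$ is bounded, nondecreasing in $x$, and upper semicontinuous jointly in $(\theta,x)$. Moreover $C_n^0=V_n$, because $V_n$ is nondecreasing. Lemma 4(i) gives

$$v(0)\le z_J\le\sum_{\xi\in\Xi_0}p_\xi\{r_\xi(\bar x,u^J_\xi)+C^{\delta_J}_{\xi+}(\Pi^{\delta_J}f_\xi(\bar x,u^J_\xi))\}+T\eta_J .$$

Along any subsequence with $u^J\to u^*$, upper semicontinuity yields

$$v(0)\le\limsup z_J\le\Phi(u^*)\le v(0).$$

So $u^*$ is optimal, and $z_J\to v(0)$ along the subsequence. Since the $u^J$ lie in a compact set, the whole sequence $z_J$ converges to $v(0)$. □

Under (M) we can also stop with a certificate.

**Algorithm 3** Certified MIDAS for MSP($\theta$), with accuracy $\varepsilon\in(0,TB]$

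Set $\eta=\varepsilon/(4T)$. For $J=1,2,\dots$, with $\delta=1/(2^J-1)$:

1. Run Algorithm 2 with parameters $(\theta,J,\eta)$, giving $z^-$ and a policy.
2. Run Algorithm 2 with parameters $(\theta+\delta,J,\eta)$, giving $z^+$.
3. If $z^+-z^-+T\eta\le\varepsilon$, stop and return the policy of step 1.

The effort is governed by the following *margin*, which the algorithm does not need to know:

$$\mu=\mu(\theta,\varepsilon)=\sup\{s\in[0,1]:\ v(\theta+s)-v(\theta-s)\le\varepsilon/2\}.$$

**Theorem 4** *Suppose (M) holds. If Algorithm 3 stops, its policy is $\varepsilon$-optimal for MSP($\theta$). If $\mu>0$, then it stops for every sampling rule. The number of visits is at most $4|\mathcal N|(4/\mu)^N$, and is also at most*

$$128N|\mathcal N|\,\frac{TB}{\varepsilon}\Big(\frac4\mu\Big)^{N-1}\ \text{ if } N\ge2,\qquad 64|\mathcal N|\,\frac{TB}{\varepsilon}\log_2^2\frac4\mu\ \text{ if } N=1. \tag{8}$$

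*Furthermore:*

*(i) For all but countably many $\theta$, the algorithm stops for every $\varepsilon$.*

*(ii) For Lebesgue almost every $\theta$, it makes $O(\varepsilon^{-N})$ visits as $\varepsilon\to0$. The constant depends on the problem and on $\theta$.*

*(iii) Let $\beta\in(0,1)$ and $\sigma\in(0,1]$, and let $\theta$ be random with density at most $1/\sigma$. With probability at least $1-\beta$ we have $\mu\ge\beta\sigma\varepsilon/(4TB)$. For $N\ge2$, the number of visits is then at most*

$$128N|\mathcal N|\,\frac{TB}{\varepsilon}\Big(\frac{16\,TB}{\beta\sigma\varepsilon}\Big)^{N-1}.$$

**Proof** Theorem 1, applied to both runs, gives

$$z^--T\eta\le F\le v(\theta)\le z^+,\qquad z^+-z^-+T\eta\le v(\theta+\delta)-v(\theta-\delta)+\varepsilon/2.$$

The first chain shows that the policy is $\varepsilon$-optimal when the test is passed. The second inequality shows that the test is passed as soon as $\delta<\mu$.

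The first $m=2^J$ with $1/(m-1)<\mu$ satisfies $m\le2+2/\mu\le4/\mu$. We sum the bound (4) over two runs for each power of two up to $4/\mu$. The sums of $m^N$, and of $m^{N-1}$ for $N\ge2$, are at most twice their last terms. The sum of $\log_2m$ is at most $\log_2^2(4/\mu)$. Since $B/\eta=4TB/\varepsilon$, the stated counts follow.

(i) The nondecreasing function $v$ is continuous outside a countable set. At a point of continuity, $\mu>0$ for every $\varepsilon$.

(ii) By Lebesgue's theorem, $v$ is differentiable almost everywhere. It is also bounded. At a point of differentiability there is thus a finite $\lambda>0$ with $v(\theta+s)-v(\theta-s)\le\lambda s$ for all $s\in[0,1]$. Hence $\mu\ge\min\{1,\varepsilon/(2\lambda)\}$.

(iii) We first show that $V_n^{\theta'}\le V_n^\theta+h(n)B$ for all $\theta,\theta'$. This is clear at leaves. If it holds at node $k$, then (3) gives

$$V_k^{\theta'}\circ\Pi^{\theta'}\le V_k^\theta\circ\Pi^\theta+(h(k)+1)B,$$

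and applying $\mathcal B_n$ completes the induction. So $\sup v-\inf v\le TB$. As $v$ is nondecreasing,

$$\int_{\mathbb R}\big(v(\theta+s)-v(\theta-s)\big)\,d\theta=2s(\sup v-\inf v)\le2sTB .$$

By Markov's inequality, $v(\theta+s)-v(\theta-s)>\varepsilon/2$ has probability at most $4sTB/(\sigma\varepsilon)$. Take $s=\beta\sigma\varepsilon/(4TB)$ and use (8). □

### 3.5 Multistage stochastic integer programming

When the states are integers, scaled to lie in $G$, rounding loses nothing.

**Corollary 1** *Suppose (M) holds, $\bar x\in G$, and $\Pi f_\xi(x,u)\in G$ whenever $x\in G$ and $u\in U_\xi(x)$. With $\theta=0$, Algorithm 2 returns a $T\eta$-optimal policy after at most $|\mathcal N|K(m,\eta)$ visits.*

**Proof** On $G$ we have $\mathcal B_n(V\circ\rho)=V_n$. Lemma 3 gives $z\ge v(0)$, and Lemma 4(ii) and (4) complete the proof. □

For $\eta=0$ the policy is optimal, as in [14, Theorem 6]. For fixed $\eta>0$, the count grows like $m^{N-1}$ when $N\ge2$ and like $\log m$ when $N=1$, although there are $m^N$ states.

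## 4 Lower bounds

A *query* names a node $n$ and a state $x$. It returns all the stage data at that state: $U_\xi(x)$, $r_\xi(x,\cdot)$ and $f_\xi(x,\cdot)$ for $\xi\in\Xi_n$, or $R(x)$ at a leaf. Each visit needs one query.

A *method* knows $T$, $N$, $B$, $\bar x$ and $\theta$, and learns the remaining data by queries. It may use randomness and unlimited computation. This model does not include methods that optimize over the incoming state, as Lagrangian cuts do.

We use only deterministic instances satisfying (M) and (3), and ask the method for a sequence of $T$ decisions. Our output policy produces such a sequence with $T$ further queries.

**Lemma 5** *Let $i_1,\dots,i_T$ be independent and uniform on a finite set $I$ with $|I|\ge128$. A method makes at most $T|I|/128$ tests of the form "is $i_t=i$?", and then guesses every $i_t$. The probability that at least $T/2$ guesses are right is at most $1/4$.*

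**Proof** Count the guesses as further tests, so that there are at most $T|I|/64$ in all. Call $t$ *lucky* if one of the first $\lfloor|I|/16\rfloor$ tests of $i_t$ succeeds.

Fix the method's random choices and all indices other than $i_t$. Until a test of $i_t$ succeeds, the tests of $i_t$ follow a fixed sequence. So $t$ is lucky with probability at most $1/16$. By Markov's inequality, the probability of at least $T/4$ lucky stages is at most $1/4$.

Fewer than $T/4$ stages receive more than $|I|/16$ tests. Hence $T/2$ right guesses require at least $T/4$ lucky stages. □

**Theorem 5** *(i) Let $0<\delta<1$ and $0<\varepsilon\le TB/2$, and suppose that*

$$K_1:=\delta^{1-N}\min\Big\{\frac1\delta,\ \frac{TB}{4N\varepsilon}\Big\}\ge128.$$

*Consider any method making at most $TK_1/128$ queries. There is an instance on which, with probability at least $3/4$, its decisions earn less than $v(-\delta)-\varepsilon$ in MSP(0).*

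*(ii) Let $0<\sigma\le1/8$, $0<\beta\le1/2$ and $0<\varepsilon\le TB/6$, and suppose that*

$$K_2:=\frac{TB}{12N\varepsilon}\Big(\frac{TB}{96\,\beta\sigma\varepsilon}\Big)^{N-1}\ge128.$$

*Let $\theta$ be uniform on $[0,\sigma]$, and consider any method making at most $TK_2/128$ queries. There is an instance, not depending on $\theta$, on which its decisions fail to be $\varepsilon$-optimal for MSP($\theta$) with probability greater than $\beta$.*

**Proof** Both parts use the same construction. Put $\gamma=2\varepsilon/T$. Given $\ell>0$, call $\iota(x)=\lfloor x/\ell\rfloor$ the index of $x$, and write $|i|$ for the sum of the components of an index $i$. Given a finite set $\Sigma$ of integers with $\gamma|\Sigma|\le B$, let $g(i)$ be the number of elements of $\Sigma$ less than $|i|$.

Let $I$ be a finite set of indices whose sums lie in $\Sigma$. Draw $i_1,\dots,i_T$ independently and uniformly from $I$, and define

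$$R_t(x)=\begin{cases}\gamma g(\iota(x))+\gamma&\text{if }\iota(x)=i_t,\\ \gamma g(\iota(x))&\text{otherwise.}\end{cases}$$

Every index $i\ge i_t$ other than $i_t$ has $g(i)\ge g(i_t)+1$. So $R_t$ is a nondecreasing function of $\iota(x)$, and is therefore upper semicontinuous. Its values lie in $[0,B]$.

All stages have the same finite decision set, cost $\kappa(u)$ and transition $f(u)$, none of which depends on the state. Stage $t$ has reward $R_{t-1}(x)-\kappa(u)$, with $R_0=0$, and the terminal reward is $R_T$. The total reward in MSP($\theta$) is

$$\sum_{t=1}^T\big(R_t(\Pi^\theta f(u_t))-\kappa(u_t)\big). \tag{9}$$

Each Bellman function is some $R_t$ plus a constant, so (3) holds. Condition (M) also holds. A query reveals at most the answer to one test in Lemma 5. It suffices to bound the failure probability for the random instance, since some fixed instance then attains the bound.

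(i) Let $M=\lceil1/\delta\rceil$ and $\ell=1/(M-1)>\delta$. The indices of points of $X$ form the set $\{0,\dots,M-1\}^N$, on which $|i|$ takes at most $NM$ values. Let $\Sigma$ consist of the $\lfloor B/\gamma\rfloor$ most frequent values, or of all values if there are fewer. Let $I$ consist of all indices in this set with sum in $\Sigma$. Since $\lfloor B/\gamma\rfloor\ge TB/(4\varepsilon)$,

$$|I|\ge M^N\min\{1,\ TB/(4\varepsilon NM)\}\ge K_1 .$$

The decisions are $u\in I$, with $f(u)=\ell u+\delta\mathbf 1$ and $\kappa(u)=\gamma g(u)$. For both $\theta=0$ and $\theta=-\delta$, the state $\Pi^\theta f(u)$ has index $u$. So (9) equals $\gamma$ times the number of stages with $u_t=i_t$, and $v(0)=v(-\delta)=2\varepsilon$. Earning $v(-\delta)-\varepsilon$ requires $T/2$ right guesses, and Lemma 5 applies.

(ii) Put

$$L=\Big\lfloor\frac B{3\gamma}\Big\rfloor\ge\frac{TB}{12\varepsilon},\qquad d=\Big\lfloor\frac1{2\beta}\Big\rfloor\ge\frac1{4\beta},\qquad\ell=\frac\sigma{dL},\qquad M=\Big\lceil\frac1{2\ell}\Big\rceil .$$

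Let $s$ be the most frequent sum on $\{0,\dots,M-1\}^N$, and let $E$ be the subset with that sum. Then $|E|\ge M^{N-1}/N$. Take

$$\Sigma=\{s+Ndj:0\le j<3L\},\qquad I=\{e+dj\mathbf 1:e\in E,\ L\le j<2L\}.$$

We have $\gamma|\Sigma|\le B$ and $|I|=L|E|\ge K_2$. The decisions are the pairs $(e,j)$ with $e\in E$ and $0\le j<2L$. Set $f(e,j)=\ell(e+dj\mathbf 1)$ and $\kappa(e,j)=\gamma j$.

With probability $1/d$, the shift $\theta$ lies in $[kd\ell,\,kd\ell+\ell)$ for some $k\in\{0,\dots,L-1\}$. Fix such a $\theta$. The components of $f(e,j)+\theta\mathbf 1$ lie between $0$ and $1/2+3\sigma<1$, so the projection is inactive. The next state has index $e+d(j+k)\mathbf 1$, at which $g=j+k$.

The $t$th term of (9) is therefore $\gamma k+\gamma$ if this index is $i_t$, and $\gamma k$ otherwise. Every element of $I$ is reached by some decision, so $v(\theta)=T\gamma k+2\varepsilon$. An $\varepsilon$-optimal sequence again requires $T/2$ right guesses. By Lemma 5, the method fails with probability at least $3/(4d)>\beta$. □

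**Remark 2** (i) Let $N\ge2$ and $|\mathcal N|=T+1$. In the stated ranges, Theorem 5(i) matches Theorem 1 with $\eta=\varepsilon/T$, and Theorem 5(ii) matches Theorem 4(iii). In both cases the ratio of the bounds is at most a constant depending only on $N$. For $N=1$ a logarithmic gap remains.

(ii) The instances in part (i) have $v(0)=v(-\delta)$, and $\delta$ is arbitrary. So for $N\ge2$, no number of queries depending only on $T,N,B,\varepsilon$ can guarantee an $\varepsilon$-optimal policy. Some further quantity, such as the margin, must enter.

## 5 Examples

**Example 1** Take the static problem with $U=X$, $f(u)=u$, $r(u)=-\frac1{2N}\sum_iu_i$ and $R=0$. Apply Static MIDAS [14, Algorithm 1] with initial upper bound 1 and $\delta=1/(m-1)$.

Points not yet covered by a cut have approximate objective value at least $1/2$, whereas covered points have value at most 0. By induction, each iteration selects an uncovered grid point of least coordinate sum, and its cut covers exactly one new grid point. The upper bound stays at least $1/2$ above the optimal value until all $m^N$ grid points have been visited.

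Algorithm 2, with $\theta=0$, $B=1$ and $\eta<1$, stores $\mathbf 0$ and $\mathbf 1$ and then stops.

**Example 2** Let $N=1$ and $\bar x=0$, with no decisions or stage rewards. Let $f_\xi(x)=(x+\xi)/2$, where the $\xi$ are independent fair bits. Let $R(x)=1$ for $x\ge1/2$ and $R(x)=0$ otherwise. Then (M) holds and $B=1$.

Condition (1) fails for every $\varepsilon<1$ and $\delta>0$, so the bound of [14] is vacuous. The final state is uniform on the multiples of $2^{-T}$ in $[0,1)$, and one scenario ends $2^{-T}$ below the jump. A penalty $\lambda|x-x'|$ on altering this state, as used in [17], can be exact only if $\lambda\ge2^T$.

A shift of $\pm s$ moves the final state by at most $2s$, so $v(s)-v(-s)\le4s+2^{-T}$. If $2^{2-T}\le\varepsilon\le1$, then $\mu(0,\varepsilon)\ge\varepsilon/16$. By Theorem 4, Algorithm 3 certifies the value to accuracy $\varepsilon$ in $O(T/\varepsilon)$ visits.

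## 6 Conclusion

Step-function approximation does not need continuous Bellman functions. When they are nondecreasing and the rewards are upper semicontinuous, Bisection MIDAS recovers the optimal value and optimal first-stage decisions in the limit. When the stage data are monotonic, it also returns feasible policies, and its effort is controlled by the single function $v$. For stagewise independent noise and fixed $N\ge2$, its fixed-step and random-shift bounds have optimal order in the query model of section 4.

Our bounds count states rather than running time, and the stage problems are assumed to be solved exactly. We have not tested the method numerically. It remains open whether the same counts can be achieved with independently sampled forward passes, as studied in [10], and what can be gained by optimizing over the incoming state when generating cuts.
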